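# Balanced Allocation for All Convex Penalties with Augmented Supply

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the balanced allocation problem of Alaei, Kumar, Malekian, and Vee, impressions are divided fractionally among contracts, and a convex penalty function charges each edge for deviating from its ideal value. We ask whether one allocation can serve all penalty functions at once, with deviations measured on a fixed scale (absolute or relative). With the given supply, no constant ratio is possible even for the pair $L_1, L_2^2$. We therefore let the allocation use $K$ times the supply, and compare it under each penalty with that penalty's optimum for the original supply.

For equal contract weights, the best ratio for all convex penalties is exactly $(K-1)/(K-2)$ if $K>2$, and is unbounded otherwise. With $m$ distinct weights, the threshold is $2m$ and the ratio is exactly $(K-m)/(K-2m)$. For equal weights and even penalty functions, $K=1+\epsilon$ suffices, and the best ratio lies between $1+1/\epsilon$ and $1+2/\epsilon$. Our allocations are computable in polynomial time, and any edge can be reconstructed with a constant number of operations from $O(m)$ stored numbers per node.

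## 1. INTRODUCTION

In guaranteed delivery, a publisher promises each advertiser a number of impressions from a bucket of users, and the advertiser expects them to resemble the bucket as a whole. Alaei, Kumar, Malekian, and Vee [1] model this by an ideal allocation and a penalty for departing from it. They leave the penalty function as a parameter, name $L_1$, $L_2$, and KL as candidates, and reduce each convex choice to its own flow problem.

**Motivation.** Suppose a car dealer's contract must give up some of its ideal impressions. The publisher can replace them all from one tiny corner of the dealer's bucket, or it can make room by shifting a long chain of other contracts. The $L_1$ penalty prefers the first option and $L_2^2$ prefers the second. The publisher must serve a single allocation, and it rarely knows how that allocation will be judged. This raises a question: *is some allocation nearly optimal for every penalty function?*

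The example can be made precise, and it shows that the answer is no. However, the method of [1] already works with a margin between supply and demand. It assumes $\epsilon$-robust inputs, which remain feasible when demands grow by a factor $1+\epsilon$. So we ask how much extra supply makes the choice of penalty unimportant.

**Our contributions.** Let the allocation use $K$ times the supply available to the optima it competes with, and let the contracts have at most $m$ distinct weights. (The experiments in [1] have $m=1$.) We prove the following.

| Penalty functions | Ratio is finite iff | Best simultaneous ratio |
|---|---|---|
| all convex | $K>2m$ | exactly $\frac{K-m}{K-2m}$ |
| even convex | $K>m$ | between $\frac{K}{K-m}$ and $\frac{K+m}{K-m}$ |

The bounds do not depend on the size of the graph. In particular, with equal weights and $K=1+\epsilon$, one allocation is within $(1+2/\epsilon)^{1/p}$ of the optimum in every $L_p$ norm. Our allocations also have succinct representations, as sought in [1].

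We then compare individual penalties. With equal weights and $K=1+\epsilon$, any minimizer of $L_q^q$, $q>1$, has ratio $1+2/\epsilon$ for every $L_p^p$ with $1\le p\le q$. So minimizing $L_2^2$ also controls $L_1$, and the order $1/\epsilon$ is the best possible for this pair. In contrast, minimizing $L_1$ gives no guarantee for $L_2^2$ at any $K$.

**Related work.** Three lines of work are relevant. The first is representative ad allocation. Ghosh et al. [10], Vee et al. [14], and Bharadwaj et al. [4], like [1], optimize an objective chosen in advance.

The second is simultaneous optimization. The closest classical result is due to Veinott [15]: one flow minimizes a whole family of convex functions of the flows leaving a single node. Megiddo [13] and Fujishige [9] developed the related lexicographic theory. Chan [7], extending work with Xue, finds two plans on a bipartite relation that are closest under all divergences at once. There both plans are free, and the problem reduces to one about node loads. Approximate versions for loads and utilities appear in [2, 6, 11]. We instead penalize every edge against a prescribed target, which is why exact simultaneous optima need not exist. We know of no earlier size-independent guarantee in this setting. From this literature we borrow the reduction to hinge functions and the peeling of tight cuts (see also [8]).

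The third is resource augmentation. Bansal and Pruhs [3] show that $1+\epsilon$ speed makes one scheduling rule competitive in all $L_p$ norms. Caragiannis et al. [5] find the exact ratio $g/(g-2)$ for serial dictatorship with metric costs and capacities multiplied by an integer $g\ge3$. Our problem has no metric, and our lower bounds apply to all allocations.

## 2. PRELIMINARIES

Each impression $i\in I$ has supply $s_i>0$. Each contract $c\in C$ has demand $d^c>0$, weight $w^c>0$, and bucket $\mathrm{imp}(c)\subseteq I$. The edges are the pairs $e=(i,c)$ with $i\in\mathrm{imp}(c)$, and the *ideal* of an edge is
$$\delta_e=d^c\,\frac{s_i}{\sum_{i'\in\mathrm{imp}(c)}s_{i'}}.$$
For a vector $x$ on the edges, $x(c)$ and $x(i)$ are its sums at a node, and $x(A,B)$ is its sum over the edges between $A\subseteq C$ and $B\subseteq I$. We write $d(A)$ and $s(B)$ for total demand and supply, a bar for complement, and $a^+=\max(a,0)$.

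For $K\ge1$, a *$K$-allocation* is a vector $y\ge0$ with $y(c)=d^c$ and $y(i)\le Ks_i$ at all nodes. Impression $i$ is *full* if $y(i)=Ks_i$. All instances are assumed to have a 1-allocation.

Fix a *scale*: either $\sigma_e=1$ for all $e$ (absolute), or $\sigma_e=\delta_e$ for all $e$ (relative). A *penalty function* is a convex $\varphi:\mathbb R\to[0,\infty)$ with $\varphi(0)=0$. Put
$$r_e=\frac{y_e-\delta_e}{\sigma_e},\qquad \mathsf{unfair}_\varphi(y)=\sum_{e=(i,c)}w^c\sigma_e\,\varphi(r_e),$$
and let $\mathrm{OPT}_\varphi$ be the minimum of $\mathsf{unfair}_\varphi$ over 1-allocations. On the absolute scale, $|r|$ and $r^2$ give the $L_1$ and $L_2^2$ objectives of [1]. The relative scale gives $f$-divergences.

**DEFINITION 1 (UNIVERSAL ALLOCATION).** *An allocation $y$ is $\rho$-universal for a class of penalty functions if $\mathsf{unfair}_\varphi(y)\le\rho\,\mathrm{OPT}_\varphi$ for every $\varphi$ in the class.*

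Let $R(K,m)$ be the infimum of those $\rho$ for which every instance with at most $m$ distinct weights has a $K$-allocation that is $\rho$-universal for all penalty functions. Define $R_{\rm even}(K,m)$ in the same way for the class with $\varphi(r)=\varphi(-r)$.

**THEOREM 2.** *On either scale:*

*(i) $R(K,m)=\frac{K-m}{K-2m}$ if $K>2m$, and $R(K,m)=\infty$ otherwise.*

*(ii) $\frac{K}{K-m}\le R_{\rm even}(K,m)\le\frac{K+m}{K-m}$ if $K>m$, and $R_{\rm even}(K,m)=\infty$ otherwise.*

It suffices to prove the upper bounds for $m=1$. For general $m$, solve each weight class separately with supply factor $K/m$, and compare it with the restriction of an optimal allocation to that class. Accordingly, Sections 3–6 assume $w^c=1$. The lower bounds are proved in Section 7.

**Remark.** Scaling all supplies by one factor leaves $\delta$ unchanged. On an $\epsilon$-robust input with equal weights, we may therefore apply (ii) with supplies $s_i/(1+\epsilon)$ and $K=1+\epsilon$. The allocation then respects the true supply, and it competes with the optima for the reduced supply.

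## 3. LEVELED ALLOCATIONS

Both upper bounds come from one construction. For $t\ge0$, give each edge the ceiling $\mathsf{hi}_t(e)=\delta_e+t\sigma_e$ and one of two floors.

* The *moving floor* is $\mathsf{lo}_t(e)=(\delta_e-t\sigma_e)^+$.
* The *fixed floor* is $\mathsf{lo}_t(e)=z_e:=(\delta_e-q_i\sigma_e)^+$ for $e=(i,c)$, where $q_i\ge0$ is the least number that makes $z(i)\le s_i$.

In both cases $0\le\mathsf{lo}_t\le\delta\le\mathsf{hi}_t$.

**DEFINITION 3 (LEVELED ALLOCATION).** *A $K$-allocation $y$ is leveled if there are heights $h:C\cup I\to[0,\infty)$ with two properties. First, every impression of positive height is full. Second, for every edge $e=(i,c)$, with $t=\max(h(c),h(i))$,*
$$\begin{cases} y_e=\mathsf{hi}_t(e)&\text{if }h(c)>h(i),\\ y_e=\mathsf{lo}_t(e)&\text{if }h(c)<h(i),\\ \mathsf{lo}_t(e)\le y_e\le\mathsf{hi}_t(e)&\text{if }h(c)=h(i).\end{cases}$$

We assign heights from the top down. The algorithm keeps a current graph with residual demands $d'$ and supplies $s'$, initially $d$ and $Ks$. Call a vector $x$ on the current graph *$t$-feasible* if $x(c)=d'^c$ and $x(i)\le s'_i$ at all nodes, and $\mathsf{lo}_t\le x\le\mathsf{hi}_t$. In the current graph, define
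$$\mathsf{slack}_t(A,B)=s'(B)+\mathsf{hi}_t(A,\bar B)-d'(A)-\mathsf{lo}_t(\bar A,B).$$

**Algorithm 1** Computing the heights.

1. Find the least $t\ge0$ that admits a $t$-feasible $x$, and such an $x$.
2. If $t=0$, set $h=0$ and $y=x$ on the current graph, and stop.
3. Find $(A,B)\ne(\emptyset,\emptyset)$ with $\mathsf{slack}_t(A,B)=0$.
4. Set $h=t$ on $A\cup B$, and set $y=x$ on the edges touching $A\cup B$.
5. Delete these nodes and edges, subtract their flow from the remaining demands and supplies, and return to step 1.

**LEMMA 4.** *Let $K\ge1$ for the moving floor, or $K\ge2$ for the fixed floor. Then Algorithm 1 returns a leveled $K$-allocation, in polynomial time for rational data.*

PROOF. Let $y^*$ be a 1-allocation. For the moving floor, $y^*$ is initially $t$-feasible for large $t$. For the fixed floor, the same holds for the vector with entries $z_e+(1-z(c)/d^c)y_e^*$.

For any $t$-feasible $x$, substituting $d'(A)=x(A,B)+x(A,\bar B)$ gives
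$$\mathsf{slack}_t(A,B)=(\mathsf{hi}_t-x)(A,\bar B)+(x-\mathsf{lo}_t)(\bar A,B)+\sum_{i\in B}(s'_i-x(i)).\tag{1}$$
So all slacks are nonnegative. If the slack is zero, then the edges in $(A,\bar B)$ are at their ceilings, the edges in $(\bar A,B)$ are at their floors, and the supply of $B$ is exhausted.

In particular, a contract that survives a round loses only edges carrying at most their ideals. Hence $d'^c\ge\delta(c)$ always holds in the current graph.

Conversely, suppose all slacks at some $t$ are nonnegative. Form a network with source edges of capacity $d'^c-\mathsf{lo}_t(c)$, middle edges of capacity $\mathsf{hi}_t-\mathsf{lo}_t$, and sink edges of capacity $s'_i-\mathsf{lo}_t(i)=\mathsf{slack}_t(\emptyset,\{i\})$. These capacities are nonnegative. The cut with $A\cup B$ on the source side exceeds the total source capacity by exactly $\mathsf{slack}_t(A,B)$. So a maximum flow saturates the source edges, and adding $\mathsf{lo}_t$ to it gives a $t$-feasible vector.

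There are finitely many slacks, each continuous in $t$, so the least $t$ in step 1 exists. If it is positive, some pair has negative slack at values approaching $t$ from below. That pair is nonempty and has zero slack at $t$, so step 3 succeeds.

After step 5, the restriction of $x$ is still $t$-feasible. Thus the algorithm continues, and $t$ never increases. Each edge is therefore fixed in a round with $t=\max(h(c),h(i))$. If the two heights differ, only the higher endpoint is deleted in that round. Definition 3 now follows from (1).

There are at most $|C|+|I|+1$ rounds. Step 1 is a linear program. Step 3 takes one minimum cut per node, with that node forced to the source side. Each positive $t$ solves a linear equation whose slope is a sum of $\sigma_e$'s and whose constant term is affine in the earlier values of $t$, with coefficients of polynomial size. So the common denominator grows by polynomially many bits per round. □

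## 4. CONVEX PENALTY FUNCTIONS

Every penalty function is a nonnegative mixture of the hinges $(r-t)^+$ and $(-r-t)^+$, $t\ge0$. The mixing measures are the second derivatives of its two halves. It is therefore enough to control
$$\mathsf{over}_t(y)=\sum_e(y_e-\delta_e-t\sigma_e)^+,\qquad \mathsf{under}_t(y)=\sum_e(\delta_e-t\sigma_e-y_e)^+.$$
The fixed floor spends one copy of the supply on the second family. The heights use the rest for the first.

**THEOREM 5.** *For equal weights and $K>2$, a leveled $K$-allocation $y$ with the fixed floor is $\frac{K-1}{K-2}$-universal for all penalty functions.*

PROOF. Fix a 1-allocation $y^*$ and $t\ge0$.

First we show that $\mathsf{under}_t(y)\le\mathsf{under}_t(y^*)$, one impression at a time. Recall that $y\ge z$. If $t\ge q_i$, the edges at $i$ contribute nothing to $\mathsf{under}_t(y)$. If $t<q_i$, then $z(i)=s_i$ and $z_e\le(\delta_e-t\sigma_e)^+$ on these edges, so they contribute at most
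$$\sum_{e\text{ at }i}(\delta_e-t\sigma_e)^+-s_i.$$
They contribute at least this much to $\mathsf{under}_t(y^*)$, since $y^*\ge0$ and $y^*(i)\le s_i$.

Next let $A=\{c:h(c)>t\}$ and $B=\{i:h(i)>t\}$. By Definition 3, we have $y=z$ on $(\bar A,B)$, $y\le\mathsf{hi}_t$ on $(\bar A,\bar B)$, and $y\ge\mathsf{hi}_t$ on $(A,\bar B)$. Put
$$a=(y-\mathsf{hi}_t)(A,\bar B)\ge0,\qquad b=y(A,B).$$
Then $\mathsf{over}_t(y)\le a+b$. The impressions in $B$ are full, so
$$b=Ks(B)-z(\bar A,B)\ge(K-1)s(B).$$
Both allocations give $A$ the same total, and $y^*(A,B)\le s(B)$. Hence
$$\mathsf{over}_t(y^*)\ge(y^*-\mathsf{hi}_t)(A,\bar B)\ge a+b-s(B)\ge\frac{K-2}{K-1}(a+b).$$
Integrating the two bounds against the mixing measures completes the proof. □

The inequality against each $y^*$ survives increasing limits of penalty functions. So the theorem also covers KL in either direction on the relative scale.

## 5. EVEN PENALTY FUNCTIONS

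For even penalties, no copy of the supply has to be set aside. Our tool is a relaxed form of the KKT conditions, whose error is paid for by the extra supply.

**LEMMA 6.** *Let $K>1$, let $y$ be a $K$-allocation, and let $\varphi$ be a penalty function. Let $\pi:C\cup I\to[0,\infty)$ vanish on impressions that are not full, and put $\gamma_e=\pi(c)-\pi(i)$. Suppose each edge $e=(i,c)$ has a number $\xi_e$ such that*

*(a) $\xi_e$ is a subgradient of $\varphi$ at $r_e$, or else $y_e=0$ and $\xi_e$ is at most such a subgradient;*

*(b) $\gamma_e$ lies between $0$ and $\xi_e$;*

*(c) $|\xi_e-\gamma_e|\le\pi(i)$.*

*Then $\mathsf{unfair}_\varphi(y)\le\frac{K+1}{K-1}\mathrm{OPT}_\varphi$.*

PROOF. Let $y^*$ be an optimal 1-allocation, with deviations $r^*_e$. By (a) and $y^*_e\ge0$,
$$\xi_e(y^*_e-y_e)\le\sigma_e\varphi(r^*_e)-\sigma_e\varphi(r_e).\tag{2}$$
Let $G=\sum_i\pi(i)s_i$ and $G^*=\sum_i\pi(i)y^*(i)\le G$. We have $\sum_i\pi(i)y(i)=KG$. Since the two allocations have the same contract totals,
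$$\sum_e\gamma_e(y^*_e-y_e)=KG-G^*.\tag{3}$$
By (b), (2), and $\varphi\ge0$, each term on the left is at most $\sigma_e\varphi(r_e^*)$. Hence $(K-1)G\le\mathrm{OPT}_\varphi$.

Now sum (2), and use (c), (3), and $|y^*_e-y_e|\le y^*_e+y_e$:
$$\mathrm{OPT}_\varphi-\mathsf{unfair}_\varphi(y)\ge(KG-G^*)-(KG+G^*)\ge-2G.$$
Together the two bounds give the ratio $1+2/(K-1)$. □

**THEOREM 7.** *For equal weights and $K>1$, a leveled $K$-allocation with the moving floor is $\frac{K+1}{K-1}$-universal for the even penalty functions.*

PROOF. Given an even $\varphi$, let $g$ be the odd function that equals the right derivative of $\varphi$ on $(0,\infty)$. Then $g$ is nondecreasing, and $g(r)$ is a subgradient of $\varphi$ at every $r$. We apply Lemma 6 with $\pi=g\circ h$. There are three cases for an edge.

(i) $h(c)>h(i)$. Here $r_e=h(c)$. Take $\xi_e=\pi(c)$. Then $0\le\gamma_e\le\xi_e$ and $\xi_e-\gamma_e=\pi(i)$.

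(ii) $h(c)<h(i)$. Here $r_e\ge-h(i)$, with equality unless $y_e=0$. Take $\xi_e=-\pi(i)$. Then $\xi_e\le\gamma_e\le0$ and $\gamma_e-\xi_e=\pi(c)\le\pi(i)$.

(iii) $h(c)=h(i)$. Here $|r_e|\le h(i)$ and $\gamma_e=0$. Take $\xi_e=g(r_e)$, so that $|\xi_e|\le\pi(i)$.

In each case (a)–(c) hold. □

### 5.1 Minimizing a steeper penalty

The same lemma applies to the ordinary optimum of a single penalty. Call a differentiable penalty function $\Phi$ *steeper* than $\varphi$ if there is an odd nondecreasing $g$, subadditive on $[0,\infty)$, such that $g(\Phi'(r))$ is a subgradient of $\varphi$ at every $r$.

For example, $|r|^q$ is steeper than $|r|^p$ when $q>1$ and $1\le p\le q$. Take $g(a)=p\,(a/q)^{(p-1)/(q-1)}$ for $a>0$.

**THEOREM 8.** *Let the weights be equal, let $K>1$, and let $y$ minimize $\mathsf{unfair}_\Phi$ among $K$-allocations. If $\Phi$ is steeper than $\varphi$, then $\mathsf{unfair}_\varphi(y)\le\frac{K+1}{K-1}\mathrm{OPT}_\varphi$.*

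PROOF. The constraints are linear, so there are KKT multipliers $\alpha_c\in\mathbb R$ and $\beta_i\ge0$. They satisfy $\beta_i=0$ unless $i$ is full, and
$$\Phi'(r_e)\ge\alpha_c-\beta_i,\quad\text{with equality if }y_e>0.$$
Every contract has an edge with $y_e\ge\delta_e>0$, so $\alpha_c\ge0$.

Take $\pi(c)=g(\alpha_c)$, $\pi(i)=g(\beta_i)$, and $\xi_e=g(\alpha_c-\beta_i)$. Condition (a) of Lemma 6 is immediate. Let $u$ and $v$ be the larger and smaller of $\alpha_c,\beta_i$. Then
$$0\le g(u)-g(v)\le g(u-v)\le g(u).$$
Since $g$ is odd, this gives (b), and also $|\xi_e-\gamma_e|\le g(v)\le\pi(i)$. □

**Remark.** On the relative scale, the divergence $\sum_e y_e\ln(y_e/\delta_e)$ corresponds to $\kappa(r)=(1+r)\ln(1+r)-r$. For $0\le r\le1$, the power series gives
$$\kappa(r)\le r^2/2\le\kappa(-r)\le r^2\le3\kappa(r).$$
So on $[-1,\infty)$, $\kappa$ is within a factor 3 of the even penalty $\kappa(|r|)$. Also, $r^2$ is steeper than $\kappa(|r|)$, by taking $g(a)=\ln(1+a/2)$ for $a\ge0$. Hence both the allocation of Theorem 7 and the quadratic minimizer have ratio $3(K+1)/(K-1)$ for this KL penalty.

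## 6. RECONSTRUCTION

The heights determine every edge whose endpoints are not tied. For the tied edges we use a second potential, following the two-stage idea of [1] and the use of quadratic multipliers in [14].

**THEOREM 9.** *The allocations in Theorems 5 and 7 can be chosen so that each $y_e$ is recovered exactly, with $O(1)$ arithmetic operations and comparisons, from $O(1)$ numbers stored at the endpoints of $e$. For rational data, preprocessing takes polynomial time.*

PROOF. Fix the heights from Algorithm 1. Definition 3 confines each $y_e$ to an interval $[\ell_e,u_e]$, possibly a single point. All other constraints are linear conditions on node sums. Among the allocations meeting these constraints, minimize $\sum_e(y_e-\delta_e)^2/(2\sigma_e)$.

Let $\lambda$ be multipliers for the node constraints. Each $y_e$ then minimizes $(x-\delta_e)^2/(2\sigma_e)-(\lambda_c-\lambda_i)x$ over $[\ell_e,u_e]$, so
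$$y_e=\min\bigl(u_e,\ \max(\ell_e,\ \delta_e+\sigma_e(\lambda_c-\lambda_i))\bigr).$$
Store $h(i),\lambda_i,q_i,s_i$ at impression $i$. Store $h(c),\lambda_c$, and $d^c/s(\mathrm{imp}(c))$ at contract $c$. These determine every quantity in the formula.

Convex quadratic programs can be solved exactly in polynomial time [12], and the multipliers are then found by linear programming. □

With $m$ weight classes, each impression stores one record per class.

## 7. LOWER BOUNDS

### 7.1 Prescribing the ideals

A *template* is like an instance, except that its ideals are arbitrary positive rationals with $\delta(c)=d^c$. Its supplies are rational, and it uses the relative scale.

**LEMMA 10.** *For every template there is an instance, with the same set of weights and with all ideals equal, for which the following holds on the relative scale. For every $K$, each $K$-allocation of either one yields a $K$-allocation of the other that is no worse under any penalty function.*

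PROOF. First split the impressions into pieces of one common supply, dividing each edge's ideal equally among the pieces. Then choose an integer $Q$ such that all $n_e=Q\delta_e$ are integers, and an integer $n\ge\max_e n_e$.

Replace each node by $n$ copies indexed modulo $n$, each with a $1/n$ share of its supply or demand. For $e=(i,c)$, join copy $a$ of $c$ to copies $a+1,\dots,a+n_e$ of $i$. The bucket of a copy of $c$ has $Qd^c$ impressions of equal supply. So every new edge has ideal $1/(nQ)$, and the edges replacing $e$ have total ideal $\delta_e$.

Spreading an allocation evenly over the pieces and copies preserves the constraints and the relative deviations. Summing an allocation over them preserves the constraints, and by Jensen's inequality it does not increase any penalty. □

When all ideals equal $\delta_0$, the map $\varphi\mapsto\delta_0\varphi(\cdot/\delta_0)$ converts relative penalties into absolute ones. It preserves evenness and sends $|r|^p$ to a multiple of itself. So a lower bound for templates holds for instances on both scales.

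We use two kinds of test penalties.

* For $\theta\ge2$, the *upper test* is the even function $(|r|-\theta+1)^+$. Since $r_e\ge-1$, it charges an edge $w^c(y_e-\theta\delta_e)^+$.
* For $0<\tau<1$, the *lower test* is $(\tau-1-r)^+$. It charges an edge $w^c(\tau\delta_e-y_e)^+$.

Below, $\eta>0$ is a rational tending to zero, and $O(\cdot)$ may depend on all other parameters.

### 7.2 The lower bounds of Theorem 2

Fix integers $N>M\ge1$ and put $T=N-M$. The template has impressions $i_1,\dots,i_M$ of supply 1, an impression $i_0$ whose supply is at least the total demand, and an impression $o$ of supply $\eta$. For $k=1,\dots,m$, class $k$ has weight $w_k=\eta^{2k}$ and contains the following contracts.

* There are $N$ *bidders* $u=1,\dots,N$, each of demand 1. For $0\le v\le M$, the edge from bidder $u$ to $i_v$ has *length* $\ell=(u-v)^+$ and ideal $\eta^{kN+\ell}$. The rest of the bidder's ideal is on $o$.
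* There is one *holder*. With $\tau_k=\eta^{k+1}$, its ideal is $1/\tau_k$ on each of $i_1,\dots,i_M$ and $M/\tau_k$ on $i_0$. Its demand is $2M/\tau_k$.

Sending all demand to $i_0$ is feasible. The role of the holders is to use up $m$ copies of the supply.

**LEMMA 11.** *If a $K$-allocation is $\rho$-universal for the lower tests, then the bidders together receive at most $K-m+O(\eta)$ from each of $i_1,\dots,i_M$.*

PROOF. We bound the optimum of the test $\tau=\tau_k$. Give every bidder, and every holder of a class $k'<k$, exactly $\tau_k\delta_e$ on each of its edges not at $i_0$. This uses $O(\eta)$ of each of $i_1,\dots,i_M$, and at most $mN\eta^2\le\eta$ of $o$. Give holder $k$ the rest of $i_1,\dots,i_M$, and send all remaining demand to $i_0$.

The bidders and the holders of classes $k'<k$ pay nothing. Holder $k$ pays $O(\eta)w_k$. A holder of class $k'>k$ pays $Mw_{k'}\tau_k/\tau_{k'}=Mw_k\eta^{k'-k}$. So the optimum is $O(\eta)w_k$.

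A $\rho$-universal allocation must therefore give holder $k$ at least $1-O(\eta)$ from each of $i_1,\dots,i_M$. This holds for all $m$ holders. □

**LEMMA 12.** *Suppose a $K$-allocation $y$ is $\rho$-universal for the upper tests and gives the bidders at most $L+O(\eta)$ from each of $i_1,\dots,i_M$. Then*
$$\rho\ge\frac{N(N+1)-(L/m)M(M+1)}{T(T+1)}-O(\eta).\tag{4}$$

PROOF. For $1\le k\le m$ and $0\le j<N$, let $\varphi_{kj}$ be the upper test with $\theta=\eta^{-(kN+j)}$. A class-$k$ edge of length at most $j$ has $\theta\delta_e\ge1$, so it is never charged. A longer one has $\theta\delta_e\le\eta$, so it is charged between $w_k(y_e-\eta)$ and $w_ky_e$.

To bound the optimum, send bidder $u$ of class $k$ to $i_{u-j}$ whenever $1\le u-j\le M$, and send all other demand to $i_0$. In class $k$, only the $(T-j)^+$ bidders with $u>M+j$ pay. Holders have $|r_e|\le1$ and pay nothing. Bidders of earlier classes have $\theta\delta_e\ge1$ at $i_0$ and pay nothing. Bidders of later classes pay $O(\eta)w_k$ in total. Hence
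$$\sum_{k,j}\frac{\mathrm{OPT}_{\varphi_{kj}}}{w_k}\le m\,\frac{T(T+1)}2+O(\eta).$$

Now consider $y$. An edge of length $\ell$ is longer than $j$ for exactly $\ell$ values of $j$, and $\ell\ge u-v$. Each bidder receives $1-O(\eta)$ from $i_0,\dots,i_M$, because $o$ provides at most $K\eta$. Summing over the edges from bidders $u$ to impressions $i_v$,
$$\sum_{k,j}\frac{\mathsf{unfair}_{\varphi_{kj}}(y)}{w_k}\ge\sum_e(u-v)y_e-O(\eta)\ge m\,\frac{N(N+1)}2-L\,\frac{M(M+1)}2-O(\eta).$$
Comparing the two displays gives (4). □

PROOF OF THEOREM 2. The upper bounds follow from Theorems 5 and 7, as explained in Section 2.

Suppose a finite ratio $\rho$ is attainable on all instances. By Lemma 10, it is attainable on our templates. For all penalty functions, Lemma 11 lets us take $L=K-m$ in Lemma 12. For even penalty functions, we take $L=K$. Let $\eta\to0$ in (4), and put $\mu=L/m$.

If $\mu\le1$, taking $N=M+1$ gives $\rho\ge M+1$ for every $M$, a contradiction. If $\mu>1$, taking $N=\lceil\mu M\rceil$ and $M\to\infty$ gives
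$$\rho\ge\frac{\mu^2-\mu}{(\mu-1)^2}=\frac{L}{L-m}.$$
The two values of $L$ give (i) and (ii). □

The supply of $i_0$ can be made arbitrarily large. So these bounds hold even on $\epsilon$-robust inputs, for any $\epsilon$.

### 7.3 The pair $L_1$, $L_2^2$

Extra supply is needed even for the two penalties treated in [1].

**THEOREM 13.** *Suppose every equal-weight instance has a $(1+\epsilon)$-allocation that is $\rho$-universal for $\{|r|,r^2\}$, with $\rho$ finite. Then $\epsilon>0$ and $\rho\ge1/(2\epsilon)$.*

PROOF. Take a template with contracts $c_0,\dots,c_M$ of demand 1, where $M\ge1$. Impression $i_0$ has supply $\eta$, and $i_1,\dots,i_{M+1}$ have supply 1. Contract $c_j$ has ideal $\eta$ on $i_{j+1}$. Contract $c_0$ also has a *shortcut* to $i_{M+1}$ of ideal $\eta^2$. The remaining ideal of each $c_j$ is on $i_j$.

Sending $c_0$ along the shortcut and every other $c_j$ to $i_j$ has $L_1$ penalty at most $2+O(\eta)$. Sending every $c_j$ to $i_{j+1}$ has quadratic penalty at most $(M+1)/\eta$.

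If a $\rho$-universal allocation puts $x$ on the shortcut, then $(x-\eta^2)^2/\eta^2\le\rho(M+1)/\eta$, so $x=O(\sqrt\eta)$. The contracts $c_0,\dots,c_j$ demand $j+1$, while $i_0,\dots,i_j$ provide at most $(1+\epsilon)(j+\eta)$. Hence the edge from $c_j$ to $i_{j+1}$ carries at least $1-j\epsilon-O(\sqrt\eta)$.

The $L_1$ penalty is twice the total excess over the ideals. Letting $\eta\to0$ gives $\rho\ge\sum_{j=0}^M(1-j\epsilon)^+$. As $M\to\infty$, this sum diverges if $\epsilon=0$, and otherwise its limit is at least $1/(2\epsilon)$. □

**Remark.** Minimizing $L_1$ gives no guarantee for $L_2^2$ at any $K$. Fix an integer $J\ge K$, and take impressions $o,i,f$ with supplies $\eta,1,2J+1$. Contract $a$ has ideals $\frac12-\eta,\frac12,\eta$ on them. Contract $b$ has ideal $J$ on each of $i$ and $f$. Sending $a$ to $i$ and $b$ to $f$ has quadratic penalty $2J+1$.

The $L_1$ penalty is twice the total shortfall. For a $K$-allocation, the shortfall is at least $(\delta(o)-K\eta)+(\delta(i)-K)$. This bound is attained for small $\eta$, and only when no edge at $i$ exceeds its ideal. So every $L_1$ minimizer sends at least $\frac12-K\eta$ of $a$ to $f$, and has quadratic penalty $\Omega(1/\eta)$. Lemma 10 transfers this example to an instance.

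### 7.4 Weights of bounded spread

**THEOREM 14.** *Suppose the largest weight is at most $W$ times the smallest. Then $K=3(\lfloor\log_2W\rfloor+1)$ allows ratio 4 for all penalty functions. Conversely, a ratio $\rho\ge1$ on all such instances requires $K\ge\log W/(2\log(2\rho+1))$, even if only even penalty functions are considered.*

PROOF. Round each weight down to the smallest weight times a power of two. This leaves at most $m=\lfloor\log_2W\rfloor+1$ classes and loses a factor 2. Theorem 5, with supply factor 3 for each class, loses another factor 2.

For the converse, assume $W>1$, and let $m=\lceil2K\rceil$ and $\omega=W^{1/(2K)}$. Use the impressions $i_0,i_1,o$ of Section 7.2. Contract $k\in\{1,\dots,m\}$ has demand 1 and weight $\omega^{-k}$, so the spread is at most $W$. Its ideal is $\eta^k$ on $i_1$ and $\eta^{k+1}$ on $i_0$, with the rest on $o$.

In any $K$-allocation, some contract $k$ receives at most $1/2$ from $i_1$. Under the upper test $\theta=\eta^{-k}$, it pays at least $\omega^{-k}(1/2-O(\eta))$. If instead contract $k$ takes $i_1$ and all others take $i_0$, only later contracts pay, at most $\omega^{-k}/(\omega-1)$ in total. Hence $\rho\ge(\omega-1)/2$, which rearranges to the claim. □

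## 8. CONCLUSIONS

We determined how much extra supply allows one balanced allocation to compete under every convex penalty. With equal weights, any positive margin suffices for even penalties, while arbitrary convex penalties need more than twice the supply. With $m$ distinct weights, both thresholds are multiplied by $m$. The best ratio is known exactly for the full class, and to within a factor 2 for even penalties.

Two questions remain open. What is the exact value of $R_{\rm even}(K,m)$? Can a universal allocation be computed as quickly as a single min-cost flow?
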